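# On deciding which relational formulas always have computable Skolem functions for all their quantifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty and Akshay asked which first order formulas have computable Skolem functions in every computable structure. We study this question for *full* Skolem families, which supply a witness for every existential subformula and a counterexample for every universal one. For relational vocabularies (predicates, constants and equality), we show that the property is decidable, with no restriction on the quantifiers. It is equivalent to a chain condition. When it fails, a finite template describes a computable structure in which every full family computes the halting problem.

The relational sentences with this property form a fragment whose satisfiability problem is decidable, although it lacks the finite model property. Both decision problems are non-elementary. If only existential variables receive Skolem functions, as in the original question, the property is coNEXPTIME-complete for relational ∀\*∃\* sentences and undecidable from three quantifier blocks on. One unary function symbol makes both versions undecidable.

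## 1 Introduction

Ramsey proved his partition theorem in 1930 in order to decide a class of first order sentences, namely the relational sentences whose Skolem functions are all constants [15]. Once a Skolem function has an argument, much less can be expected. For example, let $H(e,s)$ say that Turing machine $e$ halts within $s$ steps. This predicate is computable, but any Skolem function for $\exists s\,H(e,s)$ solves the halting problem.

Chakraborty and Akshay [6] studied this phenomenon from the viewpoint of program synthesis. For a fixed structure, they showed that Skolem functions can be synthesized for all formulas exactly when the elementary diagram is decidable. They also raised the dual question: *which formulas have computable Skolem functions in all computable structures?* They showed that monadic formulas do, and left a characterization open. Semantic properties of first order formulas are usually undecidable, so one might expect no effective answer. We show that for relational vocabularies there is one, provided that every quantifier is Skolemized.

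Later work on Skolem synthesis has treated particular theories, such as Presburger arithmetic [1] and non-linear real arithmetic [2]. Winter and Zimmermann [16] decide whether a HyperLTL sentence has computable Skolem functions over a given finite transition system.

The closest earlier results come from computable model theory. Ash and Nerode [4] characterized the relations that are computable in all computable copies of one structure, under an additional effectiveness hypothesis. Ash, Knight, Manasse and Slaman [3] and Chisholm [7] avoided this hypothesis by allowing arbitrary copies, given as oracles. Chubb, Miller and Solomon [8] and Harrison-Trainor and Tan [10] related the corresponding oracle property of whole theories to model completeness. These results give definability criteria, but no procedure for testing them. Our oracle characterization uses methods from this literature. The main new step is to eliminate the oracle and reduce every counterexample to a finite object, at any quantifier depth (Lemmas 7–12).

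We address the following questions.

- **Which formulas have computable Skolem functions for all their quantifiers in every computable structure?** For relational vocabularies, they are the formulas satisfying a chain condition, which we call *Noetherian*. This condition is decidable. For every other relational formula, there is a computable structure in which any such family of functions computes the halting problem (Theorem 5).
- **Can one reason automatically about these formulas?** Satisfiability is decidable for Noetherian relational sentences (Theorem 14). The class contains the monadic sentences, the Bernays–Schönfinkel–Ramsey sentences with their outer witnesses named by constants, and sentences with only infinite models. Membership and satisfiability are both non-elementary (Theorem 17).
- **What if only existential variables are Skolemized, as in [6]?** For relational sentences, the problem is trivial for ∃\*∀\*, coNEXPTIME-complete for ∀\*∃\*, and undecidable for every longer pattern of blocks (Theorems 3 and 16).
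- **What changes with function symbols?** The chain condition still characterizes computability relative to the structure, but one unary function makes the problem undecidable (Theorems 3 and 5).
- **When can the functions for all quantifiers be synthesized from a program for the structure?** For infinite relational structures, exactly when finite conditional terms suffice. This too is decidable (Proposition 18).

## 2 Preliminaries

Vocabularies are finite and include equality. A vocabulary is *relational* if its only function symbols are constants. In that case, every nonempty subset of a structure that contains the constants is a substructure. In unions and inclusions, we identify a tuple with its set of entries.

A structure is *computable* if it is finite, or has universe $\mathbb N$ and computable predicates and functions. We write $\mathsf{Halt}$ for the halting set and put
$$\Omega=\sum_{e\in\mathsf{Halt}}4^{-e}.$$
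This number is irrational. The set $\{q\in\mathbb Q:q<\Omega\}$ is computably enumerable (c.e.) and computes $\mathsf{Halt}$.

**Skolemization.** Formulas are built from atoms using Boolean connectives and quantifier blocks $\exists Y$, where $Y$ is a tuple of variables. We read $\forall Y$ as $\neg\exists Y\neg$. Given a formula $\xi$, list its quantified subformulas as
$$\psi_j(X_j)\equiv\exists Y_j\,\chi_j(X_j,Y_j),\qquad j=1,\dots,m,$$
each after its own quantified subformulas. Thus $\chi_j$ is a Boolean combination of atoms and of $\psi_1,\dots,\psi_{j-1}$. A *witness* for $\psi_j(a)$ in $M$ is a tuple $w$ with $M\models\chi_j(a,w)$.

A *full family* for $\xi$ in $M$ consists of total functions $F_1,\dots,F_m$ such that $F_j(a)$ is a witness whenever $M\models\psi_j(a)$. This is the usual Skolem expansion of model theory, restricted to the subformulas of $\xi$.

**Lemma 1.** *Let $M$ have universe $\mathbb N$. Relative to the atomic diagram of $M$, every full family computes the relations defined by $\psi_1,\dots,\psi_m$, and these relations compute a full family.*

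*Proof.* Given a family, evaluate $\psi_j(a)$ as $\chi_j(a,F_j(a))$, by induction on $j$. Conversely, test $\psi_j(a)$. Search for a witness if it is true, and return any tuple otherwise. ∎

The notion used in [6] is weaker. For a prenex sentence $\forall X_1\exists Y_1\cdots\forall X_q\exists Y_q\,\varphi$, it asks for total functions $G_i(X_1,\dots,X_i)$. After $G_1,\dots,G_{i-1}$ have been substituted, $G_i$ must return a value of $Y_i$ that makes the remaining formula true, whenever there is one. We call this a *one-sided family*. A full family yields a one-sided family by composition. For quantifier-free $\varphi$, a one-sided family for $\forall X\exists Y\varphi$ is the same thing as a full family for $\exists Y\varphi$.

**Model theory.** Write $M\subseteq_j N$ if $M$ is a substructure of $N$ and $\psi_1,\dots,\psi_j$ have the same truth values in both on all tuples from $M$.

For a subset $S$ of $M$, a *defect of level $l$* of $S$ is a tuple $a$ from $S$ such that $M\models\psi_l(a)$ but no witness in $M$ lies within $S$. The usual Tarski–Vaught inductions give the following.

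**Fact 2.**

(a) *A substructure $S$ of $M$ satisfies $S\subseteq_j M$ iff it has no defect of level at most $j$.*

(b) *Every member of a $\subseteq_j$-chain is $\subseteq_j$ the union of the chain.*

(c) *If $M\subseteq_{j-1}N$, then $M$ and $N$ agree about $\chi_j$ on tuples from $M$. Hence $M\models\psi_j(a)$ implies $N\models\psi_j(a)$.*

In a relational structure, a sequence $(b_n)_{n\in I}$ of tuples of equal length is *indiscernible over $C$* if each atomic formula with parameters in $C$ has the same truth value on $b_{n_1},\dots,b_{n_p}$ for all $n_1<\dots<n_p$. By Ramsey's theorem, every infinite sequence has an infinite subsequence that is indiscernible over any given finite set.

## 3 An illustrative example

Let $\lambda$ be the universal sentence saying that $<$ is a strict linear order, and compare
$$\xi_1(x)\equiv\exists y\,(\lambda\wedge x<y),\qquad \xi_2(x)\equiv\exists y\,(\lambda\wedge x<y\wedge P(y)).$$

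In a linear order, $\xi_1$ fails at no more than one element. In any other structure, it fails everywhere. By Lemma 1, it has a computable full family in every computable structure, although the witnesses cannot always be drawn from a finite set.

For $\xi_2$, order the set
$$(\mathbb Q\times\{0\})\ \cup\ (\{q\in\mathbb Q:q<\Omega\}\times\{1\})$$
lexicographically, and let $P$ be its second part. Enumerating this set gives a computable structure. In it, $\xi_2((q,0))$ holds iff $q<\Omega$, so every Skolem function computes $\mathsf{Halt}$.

The difference becomes visible when we repeatedly enlarge a linear order and watch only its original elements. The set of those satisfying $\xi_1$ can change once. The set of those satisfying $\xi_2$ can change arbitrarily often. We will see that this is the only obstruction, and that a variant of the counterexample above always detects it.

## 4 Problem statement

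We consider three decision problems.

1. **AlwaysFull:** does a given formula have a computable full family in every computable structure?
2. **AlwaysOneSided:** does a given prenex sentence have a computable one-sided family in every computable structure? In the terminology of [6], this asks whether SkolemExist is positive for all structures.
3. **UniformFull:** given a formula, is there an algorithm that turns each program for an infinite computable structure into programs for a full family?

In the first two problems, the programs may depend on the structure in an arbitrary way.

## 5 Hardness of AlwaysOneSided and AlwaysFull

We first identify the restrictions that a positive result needs.

**Theorem 3.**

(a) *AlwaysOneSided is undecidable for relational sentences with prefix $\forall^*\exists^*\forall^*$, and for those with prefix $\exists^*\forall^*\exists^*$.*

(b) *If one unary function symbol is allowed besides predicates, AlwaysFull is undecidable for existential formulas. Hence so is AlwaysOneSided for $\forall^*\exists^*$ sentences.*

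*Proof.* Among relational sentences without equality, the unsatisfiable ones are recursively inseparable from the finitely satisfiable ones. This holds within each of the prefix classes $\forall^*\exists^*$ and $\forall\exists\forall$ [5].

An equality-free sentence with a finite model $M$ also has an infinite computable model: take $M\times\mathbb N$ and interpret the symbols through the first component. Identify its universe with $\mathbb N$, and interpret a fresh predicate $H$ as in Section 1. We call the result a *halting model*.

(a) Given $\theta\equiv\forall Y\exists Z\,\theta_0$, consider the sentences
$$\forall x\,\exists Yv\,\forall Zs\ \big(\theta_0(Y,Z)\wedge H(x,s)\to H(x,v)\big),$$
$$\exists Y\,\forall Zx\,\exists v\ \big(\theta_0(Y,Z)\to H(x,v)\big).$$
If $\theta$ is unsatisfiable, every structure has a value of $Y$ for which $\theta_0$ always fails. Constant functions then form a one-sided family for either sentence.

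If $\theta$ is finitely satisfiable, take a halting model. Whatever value is chosen for $Y$, some $Z$ makes $\theta_0$ true. So, for either sentence, the function for $v$ yields a bound on the running time of each halting machine $x$, and is not computable. A decision procedure would therefore separate the two inseparable sets.

(b) Given $\theta\equiv\forall u\exists z\forall u'\,\theta_0(u,z,u')$, take
$$\exists vuu'\ \big(H(x,v)\vee\neg\theta_0(u,f(u),u')\big).$$
If $\theta$ is unsatisfiable, this formula is always true, and Lemma 1 applies. If $\theta$ is finitely satisfiable, the formula defines $\mathsf{Halt}$ in a halting model of the Skolem form of $\theta$. ∎

## 6 A decidable necessary and sufficient condition

**Definition 4.** A *$j$-ladder of length $n$* consists of structures
$$M_0\subseteq_{j-1}M_1\subseteq_{j-1}\cdots\subseteq_{j-1}M_n$$
and tuples $a_0,\dots,a_{n-1}$, **all from $M_0$**, such that $\psi_j(a_i)$ is false in $M_i$ and true in $M_{i+1}$. We call $\psi_j$ *bounded* if the lengths of $j$-ladders are bounded. The formula $\xi$ is *Noetherian* if $\psi_1,\dots,\psi_m$ are all bounded.

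**Theorem 5.** *Over any vocabulary, the following are equivalent.*

1. *$\xi$ is Noetherian.*
2. *In every structure, each $\psi_j$ and each $\neg\psi_j$ is definable by an existential formula with parameters.*
3. *Every structure with universe $\mathbb N$ has a full family computable from its atomic diagram.*

*Over a relational vocabulary, they are also equivalent to:*

4. *Every computable structure has a computable full family.*

*Moreover, these conditions are decidable for relational formulas. When they fail for such a formula, there is a computable structure with decidable theory in which every full family computes $\mathsf{Halt}$.*

The difficulty is in passing from a failure of (1) to a *computable* counterexample. Ramsey's theorem makes an infinite ladder regular, but it discards elements, and this can change the truth of inner subformulas. Restoring their witnesses destroys the regularity again. Section 6.2 shows that this process terminates when the inner subformulas are bounded.

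### 6.1 From bounded ladders to definitions

The next proof uses the free tuples of Ash and Nerode [4].

**Lemma 6.** *Condition (1) implies condition (2).*

*Proof.* For given existential formulas, the existence of parameters making them define $\psi_j$ and $\neg\psi_j$ is a first order statement. We may therefore assume that the structure $M$ is $\omega$-saturated.

Suppose inductively that $\psi_l$ and $\neg\psi_l$ have existential definitions over a finite tuple $c$ for all $l<j$. Substituting them into $\chi_j$ gives an existential definition of $\psi_j$. It remains to treat $\neg\psi_j$.

In a structure $N$, call $a$ *free over $d$* if $N\models\neg\psi_j(a)$ and every existential formula over $d$ that holds of $a$ also holds of some tuple satisfying $\psi_j$. Freeness depends only on the complete type of $da$.

If $a$ is free over $d$ in $N$, there is an extension $N'\supseteq N$ with
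$$(N',d)\equiv(N,d)\quad\text{and}\quad N'\models\psi_j(a).\tag{i}$$
Indeed, a finite part of the atomic diagram of $N$ amounts to an existential statement about $a$ over $d$. By freeness, it is consistent with $\mathrm{Th}(N,d)$ and $\psi_j(a)$. Compactness gives $N'$.

Choose $a_1,a_2,\dots$ in $M$ for as long as possible, with $a_i$ free over $ca_1\cdots a_{i-1}$. Suppose we reach $a_n$. Starting from $M_0=M$, apply (i) to $a_n$, then to $a_{n-1}$, and so on. Each step preserves the type of $c$ together with the earlier tuples, so those tuples remain free.

All the resulting structures satisfy $\mathrm{Th}(M,c)$. The existential definitions for $l<j$ thus hold in all of them, and the inclusions are $\subseteq_{j-1}$. We have built a $j$-ladder of length $n$.

The choice must therefore stop, giving a finite tuple $d\supseteq c$ over which nothing is free. Every tuple satisfying $\neg\psi_j$ then satisfies an existential formula over $d$ that implies $\neg\psi_j$ in $M$. By $\omega$-saturation, finitely many of these formulas suffice. Their disjunction defines $\neg\psi_j$. ∎

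### 6.2 Indiscernible sequences that keep their witnesses

Throughout this subsection, the vocabulary is relational and $\psi_1,\dots,\psi_j$ are bounded, where $j\ge0$.

**Lemma 7.** *Let $(N_\alpha)_{\alpha<\omega_1}$ be an increasing chain of structures, of any cardinalities, with union $N$. Put $N_{<\delta}=\bigcup_{\alpha<\delta}N_\alpha$. Then $N_{<\delta}\subseteq_jN$ for all $\delta$ in a closed unbounded subset of $\omega_1$.*

*Proof.* We use induction on $j$, the case $j=0$ being clear. Let $D$ be a closed unbounded set that works for $j-1$. The structures $N_{<\gamma}$ with $\gamma\in D$ form a $\subseteq_{j-1}$-chain.

Fix $\delta\in D$. As $\gamma\ge\delta$ runs through $D$, the sets
$$\{a\text{ from }N_{<\delta}:N_{<\gamma}\models\psi_j(a)\}$$
increase. Since $\psi_j$ is bounded, they take finitely many values, so they are constant from some $f(\delta)\in D$ on. Every witness in $N$ lies in some $N_{<\gamma}$. Consequently, every tuple from $N_{<\delta}$ that satisfies $\psi_j$ in $N$ has a witness in $N_{<f(\delta)}$.

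The limit points $\delta'$ of $D$ such that $f(\delta)<\delta'$ for all $\delta\in D\cap\delta'$ form a closed unbounded subset of $D$. For these, $N_{<\delta'}$ has no defect of level $j$. Apply Fact 2(a). ∎

A *staircase of height $h$* in $M$ consists of substructures $A_0\subseteq\dots\subseteq A_h$ and tuples $t_0,\dots,t_{h-1}$ such that, for every $i<h$:

- **(S1)** $t_i\subseteq A_{i+1}$;
- **(S2)** for $l\le j$, every tuple from $A_i$ that satisfies $\psi_l$ in $M$ has a witness lying in $A_{i+1}$;
- **(S3)** $t_i$ is a defect of level at most $j$ of $A_i\cup t_0\cup\dots\cup t_{h-1}$.

**Lemma 8.** *The heights of staircases are bounded.*

*Proof.* Suppose not. Deleting some of the pairs $(A_i,t_i)$ from a staircase leaves a staircase. So there are arbitrarily high staircases whose defects all have one fixed level.

Use unary predicates for the sets and constants for the tuples. By compactness, some structure $M$ has increasing substructures $A_\alpha$ and tuples $t_\alpha$, for $\alpha<\omega_1$, satisfying (S1)–(S3). Here (S3) is expressed by one axiom for each finite selection of the tuples, which suffices because witnesses are finite.

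Let $A=\bigcup_\alpha A_\alpha$. By (S2), $A\subseteq_jM$. Put
$$N_\alpha=A_\alpha\cup\bigcup_{\beta<\omega_1}t_\beta .$$
By (S1), this chain also has union $A$. Lemma 7 gives $\delta>0$ with $N_{<\delta}\subseteq_jA\subseteq_jM$. But $t_\delta$ lies in $N_{<\delta}$, and by (S3) it has no witness even in $N_\delta$. This contradicts Fact 2(a). ∎

Let $M^+$ denote the expansion of $M$ by predicates $P_1,\dots,P_j$, possibly nullary, for the relations defined by $\psi_1,\dots,\psi_j$.

**Lemma 9 (Extraction).** *Let $M$ be countable, and let $(u_n)_{n\in\mathbb N}$ be tuples from $M$ of equal length. There are a finite set $C$ containing the constants, an infinite set $I\subseteq\mathbb N$, and tuples $b_n$ extending $u_n$ for $n\in I$, such that $(b_n)_{n\in I}$ is indiscernible over $C$ in $M^+$ and*
$$C\cup\bigcup_{n\in I}b_n\ \subseteq_j\ M.$$

*Proof.* We first describe a thinning operation. Given any infinite sequence $(b_n)$ of tuples of equal length, it produces an infinite index set $I$ and finite substructures $C_n$, for $n\in I$, such that:

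- the $C_n$ increase and exhaust $M$;
- $b_p\subseteq C_n$ whenever $p<n$ are in $I$;
- $(b_p)_{p\in I,\,p\ge n}$ is indiscernible over $C_n$ in $M^+$.

At step $i$ of this operation, collect the constants, the first $i+1$ elements of an enumeration of $M$, and the tuples already selected. Apply Ramsey's theorem over this finite set to the remaining indices. Select the least surviving index $n$, call the finite set $C_n$, and continue with the other survivors.

Now suppose the lemma fails. We construct sequences $b^0,b^1,\dots$, starting with $b^0_n=u_n$. At stage $s$, thin $b^s$ to obtain $I_s$ and $C^s_n$. For $n\in I_s$, put
$$S^s_n=C^s_n\cup\bigcup_{p\in I_s}b^s_p=C^s_n\cup\bigcup_{p\in I_s,\ p\ge n}b^s_p .$$
The right-hand side has the form required by the lemma. So $S^s_n$ must have a defect $t^s_n$ of level at most $j$. On an infinite subset of $I_s$, these defects have the same level. On that subset, define $b^{s+1}_n$ to be the concatenation $b^s_nt^s_n$. Thus $I_0\supseteq I_1\supseteq\cdots$.

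We obtain a staircase of any height $h$ by reading the stages backwards. For $i<h$, let $s_i=h-1-i$. Choose $n_0,\dots,n_{h-1}\in I_h$ in turn, and set
$$A_i=C^{s_i}_{n_i},\qquad t_i=t^{s_i}_{n_i}.$$
Take each $n_{i+1}$ so large that $A_{i+1}$ contains $A_i$, $t_i$ and the finitely many witnesses required by (S2). Let $A_h=M$. Then (S1) and (S2) hold.

To check (S3), fix $i$. If $k<i$, then $t_k\subseteq A_i$. If $k>i$, then $s_k<s_i$, so $t_k$ is part of $b^{s_i}_{n_k}$. Therefore
$$A_i\cup t_0\cup\dots\cup t_{h-1}\subseteq S^{s_i}_{n_i},$$
and $t_i$ has no witness in the larger set. This proves (S3), contradicting Lemma 8. ∎

### 6.3 Finite templates

The vocabulary is still relational. Let $r\ge2$ bound its arities. A *template* $T$ consists of finite sets $C$ and $K_0\subseteq K$, and a structure on
$$C\sqcup(\{1,\dots,r\}\times K)$$
with the constants in $C$. The first component of a pair is its *index*. We require that the truth of an atom is unchanged when its indices are renamed in an order-preserving way.

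For each infinite linear order $L$, such renaming determines a structure $T(L)$ on $C\sqcup(L\times K)$. Structures of this kind go back to Ramsey [15], and Pouzet [14] calls them almost multichainable. For irrational $\rho$, let $T_\rho$ be the substructure of $T(\mathbb Q)$ on
$$C\ \cup\ (\mathbb Q\times K_0)\ \cup\ (\{q\in\mathbb Q:q<\rho\}\times K).$$
We say that $T$ *separates* $\xi$ if $T_\rho\subseteq_mT_{\rho'}$ fails for some irrationals $\rho<\rho'$.

**Lemma 10.** *The substructure of $M^+$ given by Lemma 9 is isomorphic to $T(I)$ for a template $T$. In $T(\mathbb Q)$, each $P_l$ with $l\le j$ is equivalent to $\psi_l$.*

*Proof.* By indiscernibility for equality, each coordinate of $b_n$ is either constant or takes pairwise distinct values outside $C$. Two nonconstant coordinates either always agree or have disjoint ranges. Add the constant values to $C$, and let $K$ represent the distinct nonconstant coordinates. Indiscernibility gives $T$, with $(n,k)$ corresponding to coordinate $k$ of $b_n$. The choice of $K_0$ does not matter here.

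Let $\chi_l'$ be the quantifier-free formula obtained from $\chi_l$ by using the predicates $P_1,\dots,P_{l-1}$. Since the substructure is $\subseteq_jM$, the structure $T(I)$ satisfies
$$\forall X_l\,\big(P_l(X_l)\leftrightarrow\exists Y_l\,\chi'_l\big)\qquad(l\le j).$$
These sentences are equivalent to $\forall^*\exists^*$ sentences. Every finite subset of $\mathbb Q$ lies in a suborder of type $\omega$, so every finite subset of $T(\mathbb Q)$ lies in a copy of $T(I)$. The sentences therefore hold in $T(\mathbb Q)$. Induction on $l$ finishes the proof. ∎

**Lemma 11.**

(a) *The theories of $T_\rho$ and $T(\mathbb Q)$ are decidable, uniformly in $T$. It is also decidable whether $T$ separates $\xi$.*

(b) *If $T$ separates $\xi$, then $T_\Omega$ has a computable copy in which every full family computes $\mathsf{Halt}$.*

*Proof.* (a) The *shape* of a tuple is the tuple up to order-preserving renaming of its indices. Consider two finite increasing lists of rationals of equal length, each with an irrational cut. If equally many entries lie below the two cuts, a back-and-forth construction gives an automorphism of $(\mathbb Q,<)$ matching both the lists and the cuts.

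Hence the truth of a formula at a tuple in $T_\rho$ depends only on the shape of the tuple and the number of its indices below $\rho$. It can be computed by recursion on the formula. A quantifier has finitely many cases, because a new index either equals an old one or lies in one of the intervals determined by the old indices and $\rho$. The same argument without $\rho$ applies to $T(\mathbb Q)$. Separation is tested by inspecting the finitely many shapes and positions of the two cuts.

(b) Some $\psi_l(t)$, with $t$ from $T_\rho$, changes its truth value between $T_\rho$ and $T_{\rho'}$. Moving the cut across one index at a time, we may assume that exactly one index $q$ of $t$ lies between $\rho$ and $\rho'$. All entries of $t$ with index at least $q$ belong to $\mathbb Q\times K_0$.

Rename the indices smaller than $q$ to fixed rationals below $\Omega$, and those larger than $q$ to fixed rationals above $\Omega$. Let $q$ vary over the rationals in a small interval around $\Omega$. This gives tuples $t_q$ from $T_\Omega$. By (a), $\psi_l(t_q)$ has one truth value for $q<\Omega$ and the other for $q>\Omega$.

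The universe of $T_\Omega$ is infinite and c.e., and its atomic facts are decidable. A computable enumeration without repetitions therefore gives a computable copy, in which $q\mapsto t_q$ is computable. In this copy, $\psi_l$ computes $\mathsf{Halt}$. Apply Lemma 1. ∎

If $\psi_j$ is unbounded, compactness and the Löwenheim–Skolem theorem give an *infinite ladder*, over any vocabulary. This consists of countable structures $M_0\subseteq_{j-1}M_1\subseteq_{j-1}\cdots$ and tuples $a_n$ from $M_0$ such that
$$M_p\models\psi_j(a_n)\iff n<p.\tag{ii}$$

**Lemma 12.** *Every relational formula that is not Noetherian is separated by a template.*

*Proof.* Let $j$ be least such that $\psi_j$ is unbounded. Take an infinite ladder with union $M$, and choose a witness $w_n$ for $\psi_j(a_n)$ in $M$. By (ii) and Fact 2, no witness for $a_n$ lies in $M_n$.

Apply Lemmas 9 and 10 at level $j-1$ to $u_n=a_nw_n$. We obtain an index set $I$ and a template $T$. Let $K_0$ consist of the elements of $K$ that represent coordinates of $a_n$.

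Discarding indices from $I$ does not change $T$. So we may assume that $M_n$ contains $C$ and all $b_p$ with $p<n$, for $p,n\in I$. It also contains every $a_p$, since these lie in $M_0$.

For $q\in\mathbb Q$, let $a_q,w_q$ be the corresponding tuples of $T(\mathbb Q)$. By Lemma 10, $\chi_j$ is expressed by the same quantifier-free formula in $M^+$ and in $T(\mathbb Q)$. Any finite set of rational indices can be mapped into $I$ preserving order. Thus, in $T(\mathbb Q)$:

> **(iii)** $w_q$ is a witness for $\psi_j(a_q)$, but no witness lies in $C\cup(\mathbb Q\times K_0)\cup(\{p:p<q\}\times K)$.

If $T$ did not separate $\xi$, the structures $T_\rho$ would form a $\subseteq_m$-chain with union $T(\mathbb Q)$. By Fact 2, none would have a defect. But (iii) shows that $a_q$ is a defect of $T_\rho$ whenever $q>\rho$. So $T$, with the added predicates forgotten, separates $\xi$. ∎

### 6.4 Proof of Theorem 5

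Lemma 6 gives (1)⇒(2). Under (2), each $\psi_j$ and its complement are c.e. in the atomic diagram, so Lemma 1 gives (3). Clearly (3) implies (4).

For (3)⇒(1), suppose $\psi_j$ is unbounded, and take an infinite ladder with union $M$. Choose distinct elements $e_n\in M$. Add a binary predicate $R$ such that $R(e_n,\cdot)$ defines $M_n$, and pass to a countable expansion with Skolem functions for all its formulas.

The Ehrenfeucht–Mostowski theorem [9] gives a model $G$ of the expanded theory generated by a sequence $(e_qa_q)_{q\in\mathbb Q}$ that is indiscernible for all formulas. Its increasing tuples satisfy every formula true of all increasing tuples from $(e_na_n)_{n\in\mathbb N}$. Let $O$ be the set of formulas that they satisfy. Elements of $G$ are represented by terms, and all first order facts about them are decidable from $O$.

The sets $G_p$ defined by $R(e_p,\cdot)$ form a $\subseteq_{j-1}$-chain in the original vocabulary. Each contains every $a_q$, and $G_p\models\psi_j(a_q)$ iff $q<p$. Choose a real $\rho$ whose left cut is c.e. in $O$ but not computable in $O$. Then $\bigcup_{p<\rho}G_p$ has an $O$-computable copy in which $\psi_j(a_q)$ holds iff $q<\rho$. By Lemma 1, this copy has no $O$-computable full family, so (3) fails.

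Now let the vocabulary be relational. If (1) fails, Lemmas 12 and 11 give a computable structure with decidable theory in which every full family computes $\mathsf{Halt}$. This proves (4)⇒(1). It also follows that exactly one of the following holds: $\xi$ is Noetherian, or some template separates $\xi$.

Both alternatives are semidecidable. The existence of a $j$-ladder of length $n$ is the satisfiability of a first order sentence, with unary predicates for the $M_i$. By the completeness theorem, we can search for an $n$ and for refutations of these sentences for all $j\le m$. In parallel, we enumerate templates and test them by Lemma 11(a). Exactly one of the searches succeeds. ∎

**Remark 13.** With function symbols, (4) does not imply (1). Let $\forall Y\theta_0$ be the Skolem form of a satisfiable sentence with no computable model [13]. The formula $\exists vY\,(H(x,v)\vee\neg\theta_0)$ is identically true in every computable structure, so it satisfies (4). To violate (3), take a countable model of $\forall Y\theta_0$ and interpret $H$ as time-bounded halting relative to its diagram.

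## 7 Applications and complexity

The extraction lemma also yields a solvable case of the classical decision problem.

**Theorem 14.** *Every satisfiable Noetherian relational sentence has a model of the form $T(\mathbb Q)$. Satisfiability, validity and entailment are decidable for these sentences.*

*Proof.* Apply Lemmas 9 and 10 to a countable model, with $j=m$ and empty tuples $u_n$. The sentence is a Boolean combination of ground atoms and sentences among the $\psi_l$. These have the same truth values in $T(\mathbb Q)$ as in the original model.

To decide satisfiability, search in parallel for a refutation and for a template with $T(\mathbb Q)$ a model, using Lemma 11(a). By Theorem 5(2), Noetherian sentences are closed under Boolean connectives. This gives validity and entailment. ∎

In each structure, a monadic formula is equivalent to a quantifier-free formula with parameters. Monadic formulas are therefore Noetherian, which recovers the positive result on them in [6]. Universal sentences with a single block are Noetherian too, so naming the outer witnesses reduces the Bernays–Schönfinkel–Ramsey class to Theorem 14. Unlike these two classes, ours lacks the finite model property: the sentence $\lambda\wedge\forall x\,\xi_1(x)$ from Section 3 is Noetherian.

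The decision procedure also works relative to background axioms, such as those for graphs, partial orders or equivalence relations.

**Corollary 15.** *Given a relational formula $\xi$ and a Noetherian relational sentence $\theta$, it is decidable whether $\xi$ has a computable full family in every computable model of $\theta$.*

*Proof.* Conjoin $\theta$ to the body of each quantifier block of $\xi$. The modified quantified subformulas keep their meaning in models of $\theta$ and are false in all other structures. The subformulas of $\theta$ define computable relations in every computable structure. Apply Lemma 1 and Theorem 5 to the modified formula. ∎

We next complete the classification of AlwaysOneSided. For $\exists^*\forall^*$ sentences the answer is always yes, since the Skolem functions are constants [6]. After Theorem 3, one pattern of blocks remains.

**Theorem 16.** *AlwaysOneSided is coNEXPTIME-complete for relational $\forall^*\exists^*$ sentences.*

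*Proof.* We must test whether $\psi\equiv\exists Y\varphi$ is Noetherian, for quantifier-free $\varphi$. Here the proof of Lemma 12 needs only Ramsey's theorem over the constants, applied to $a_nw_n$. So, if $\psi$ is not Noetherian, there is a template satisfying (iii) with $|C|+|K|$ linear in the size of $\psi$. Conversely, any template satisfying (iii) separates $\psi$.

Such a template has tables of exponential size. Its invariance under renaming and condition (iii) can be checked in exponential time, the latter using $|Y|$ indices on each side of $q$. This proves the upper bound.

For the lower bound, satisfiability of equality-free relational sentences $\forall Z\,\theta_0$ with constants is NEXPTIME-complete [12]. Consider
$$\forall x\,\exists vZ\,\big(H(x,v)\vee\neg\theta_0(Z)\big).$$
If $\forall Z\,\theta_0$ is unsatisfiable, constant Skolem functions suffice in every structure. Otherwise it has a finite model, and hence a halting model, in which no computable Skolem functions exist. ∎

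**Theorem 17.** *Neither AlwaysFull for relational formulas nor satisfiability of Noetherian relational sentences is elementary.*

*Proof.* Let $\tau(0)=1$ and $\tau(i+1)=2^{\tau(i)}$. Given a relational sentence $\alpha$ without constants and $n$ in unary, deciding whether $\alpha$ has a model of size at most $\tau(n)$ is non-elementary. This follows from the standard encoding of halting computations as finite models [5].

Take fresh predicates $U_0,\dots,U_n,E$. Let $\beta_0$ be the universal sentence $|U_0|\le1$, and let $\beta_{i+1}$ be
$$\forall xy\,\Big(U_{i+1}(x)\wedge U_{i+1}(y)\wedge x\ne y\ \to\ \exists z\,\big(\beta_i\wedge U_i(z)\wedge\neg(E(z,x)\leftrightarrow E(z,y))\big)\Big).$$
Then $\beta_n$ implies $|U_n|\le\tau(n)$, and every size up to this bound is possible. Let $\theta$ be the conjunction of $\exists z\,(\beta_n\wedge U_n(z))$ and the relativization of $\alpha$ to $\beta_n\wedge U_n(\cdot)$. It has polynomial size, and it is satisfiable iff $\alpha$ has a model of size at most $\tau(n)$.

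In each structure, every quantified subformula of $\theta$ either is a sentence or has its witnesses confined to a fixed finite set. By Lemma 1 and Theorem 5, $\theta$ is Noetherian. This proves the second claim.

If $\theta$ is satisfiable, it has a finite model. Adding elements outside all the $U_i$ gives an infinite computable model. Hence $\exists v\,(\theta\wedge H(x,v))$ is a positive instance of AlwaysFull iff $\theta$ is unsatisfiable. ∎

## 8 Skolem functions as conditional terms

The programs given by Theorem 5 use parameters, which in general cannot be found effectively. This already happens for $\exists x\,P(x)$ [6]. We finish by describing the formulas for which synthesis is possible. The equivalence of (1) and (2) below parallels the theorem of Hirst and Harel [11] that generic computable queries on computable databases are quantifier-free.

**Proposition 18.** *For a relational formula $\xi$, the following are equivalent and decidable.*

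1. *$\xi$ is a positive instance of UniformFull.*
2. *Each $\psi_j$ is equivalent to a single quantifier-free formula on all infinite structures.*
3. *For some $k$, one finite system of conditional terms gives a full family in every structure with universe $\mathbb N$. Its tests are quantifier-free, and its tests and outputs use only the arguments, the constants and the elements $0,\dots,k-1$.*

*Proof.* Assume (2), and let $\psi^\circ,\chi^\circ$ be quantifier-free equivalents of $\psi_j,\chi_j$ on infinite structures. By compactness, $\psi^\circ\leftrightarrow\exists Y\chi^\circ$ holds in all structures with at least $k$ elements, for some $k$. Apply this to the substructure on the arguments, the constants and $0,\dots,k-1$. Testing its tuples in turn gives (3). Clearly (3) implies (1).

Suppose (2) fails first at $j$. Then $\chi_j$ has a quantifier-free equivalent $\chi^\circ$ on infinite structures. There are two infinite structures with tuples of the same quantifier-free type, only one of which has a witness. Amalgamate that witness into the other structure, over the tuple and the constants. We obtain infinite structures $M\subseteq N$, with $N\setminus M$ finite, and a tuple $a$ from $M$ that has a witness in $N$ but none in $M$.

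By Ramsey's theorem, we may shrink $M$ to $a$, the constants, and an infinite sequence indiscernible over these and $N\setminus M$. Both structures are then computably presented. Given $e$, enumerate $M$, and insert $N\setminus M$ if machine $e$ halts. From a program for $F_j$ in this structure, we could decide whether $e$ halts by evaluating $\chi^\circ(a,F_j(a))$. So (1) fails.

Finally, (2) can be tested by induction on $j$. For each quantifier-free type $\sigma(X)$, check that $\sigma\wedge\exists Y\chi^\circ$ and $\sigma\wedge\forall Y\neg\chi^\circ$ do not both have infinite models. Whether a relational $\exists^*\forall^*$ sentence has an infinite model is decidable [15]. When the test succeeds, it also produces the quantifier-free equivalent needed at the next step. ∎

## 9 Conclusion

For relational vocabularies, it is decidable whether all quantifiers of a formula have computable Skolem functions in every computable structure. A positive answer is certified by bounds on ladders, and a negative answer by a finite template. The sentences that pass the test have a decidable satisfiability problem. Decidability of the test is lost if one unary function is added, or if only existential variables are Skolemized and three quantifier blocks are allowed.

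Our general procedures run two searches in parallel and give no explicit time bound, so their exact complexity remains open. It would also be useful to have a grammar that generates the Noetherian formulas up to equivalence.
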